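\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\hT}{\widehat{T}}
\newcommand{\htt}{\widehat{t}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Moment Formulas\\ \medskip
for Dead Time at an Elastic Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A short proof is given of the theorems of Buonocore, Esposito, Giorno and Valerio on the
first exit time and the refractoriness period of a diffusion with an elastic threshold.
The assumptions are theirs: the absorbing coefficient is positive, and the lower boundary is
reflecting, or entrance, or natural nonattracting with finite speed measure. One differential
equation is integrated twice, and all three theorems are read off from the result. The moment
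recursions are obtained as identities in $[0,+\infty]$, so that finiteness need not be known
in advance. They are then illustrated on the Wiener, Ornstein-Uhlenbeck and Feller neuronal
models.
\end{abstract}

%------------------------------------------------------
\section{Introduction}
%------------------------------------------------------

A neuron that has just fired needs some time before it can fire again. Early quantitative
treatments gave this dead time a fixed length \cite{RE}. In a diffusion model of the membrane
potential, a random dead time arises if the threshold $S$ is made an elastic boundary
\cite{BGNR}. The neuron fires when the potential first reaches $S$. It then stays refractory
for a time $T_r$, until the potential is absorbed at $S$.

Buonocore, Esposito, Giorno and Valerio \cite{BEGV} showed, under assumption {\it (i)} or
{\it (ii)} of Section~2 on the lower boundary $r_1$, that $T_r$ is almost surely finite and that
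$$
E(T_r^n)=n\,\frac{\beta}{\alpha}\int_{r_1}^S k(u)\,\htt_{n-1}(S|u)\,du\qquad(n=1,2,\ldots).
$$
Here $\alpha>0$ and $\beta\ge0$ are the absorbing and reflecting coefficients, $k$ is the speed
density, and $\htt_n(S|u)$ is the $n$-th moment of the time to absorption from $u$, for which they
also gave a recursion. They solve one boundary value problem for the absorption probability
and another for each moment. At a natural boundary they insert an auxiliary barrier and remove it
by l'Hospital's rule. One induction then relates $\htt_n$ to the first passage moments, and a second
extracts $E(T_r^n)$ from a convolution.

The shortest alternative that we can assemble from the literature uses Kac's moment formula,
as presented by Fitzsimmons and Pitman \cite{FP} and applied to ordinary hitting times in
\cite{LLL}. It has two parts. Kac's formula, proved from the Markov property, expresses each
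moment as the Green operator of the process applied to the preceding moment. That operator must
then be computed for the elastic process. This means solving the resolvent equation with a general
right-hand side, removing the discount, and extending the result to unbounded functions, since the
moments may be unbounded or infinite.

The proof below needs neither part. It uses only the equation that defines the elastic process,
with right-hand side $1$. If $v$ is its solution, then $1-\lambda v$ is the Laplace transform of
the absorption time and lies in $[0,1]$. Two integrations therefore give an identity between two
Laplace transforms, with no question of convergence, and the derivatives of this identity are the
desired recursions. There is no auxiliary barrier and no induction, and the type of the lower
boundary enters at a single step.

The tools are classical, and our contribution is only the shorter derivation. Obtaining passage time
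moments from the transformed equation goes back to Siegert \cite{Siegert} and to Darling and Siegert
\cite{DS}; see \cite{DDL} for a recent treatment by power series. Once the Green operator is known,
our identity (\ref{eq:key}) can be recognized as a case of the Feynman-Kac formula \cite{FP}.
Integrating the equation against the speed measure is familiar from It\^o and McKean's study of
inverse local times \cite{IM}, and formula (15) of \cite{SVY} is the analogue for excursion lengths of
(\ref{eq:key}) at $x=S$.

In Section~2 we prove Theorems 2.1--2.3 of \cite{BEGV}, under the same numbers, and then discuss when
the moments are finite. Section~3 applies the results to three neuronal models.

%------------------------------------------------------
\section{Moments of the Refractoriness Period}
%------------------------------------------------------

Consider a regular time-homogeneous diffusion $X(t)$ on $I=(r_1,r_2)$, with continuous drift $A_1$
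and continuous infinitesimal variance $A_2>0$. Its scale and speed densities are
$$
h(x)=\exp\Bigl\{-2\int^x\frac{A_1(z)}{A_2(z)}\,dz\Bigr\},\qquad k(x)=\frac{2}{A_2(x)\,h(x)},
$$
so that $A_1v'+\frac12A_2v''=k^{-1}(v'/h)'$. Write $H(r_1,y]$ and $K(r_1,y]$ for the integrals of $h$
and $k$ over $(r_1,y]$, and fix a threshold $S\in I$. As in \cite{BEGV}, we suppose that either
\begin{description}
\item{\it (i)} $r_1$ is natural and nonattracting, with $K(r_1,S]<+\infty$; or
\item{\it (ii)} $r_1$ is reflecting or entrance.
\end{description}
The three theorems use this only through the following consequence:
\begin{equation}
K(r_1,S]<+\infty,\qquad\text{and}\qquad H(r_1,S]=+\infty\ \text{ unless $r_1$ is reflecting.}
\label{eq:hyp}
\end{equation}
Indeed, nonattracting means that $H$ is infinite. A reflecting boundary is regular, which means that
$H$ and $K$ are finite. Entrance means that
$\int_{r_1}^SK(r_1,z]\,h(z)\,dz<+\infty=\int_{r_1}^SH(r_1,z]\,k(z)\,dz$, which forces first $K$ to be
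finite and then $H$ to be infinite.

Now let $S$ be elastic, with coefficients $\alpha>0$ and $\beta\ge0$. For $X(0)=x\in(r_1,S]$, let $T_x$
be the first passage time to $S$. Let $\hT_x\in[0,+\infty]$ be the first exit time, that is, the time
of absorption at $S$. Their $n$-th moments are denoted by $t_n(S|x)$ and $\htt_n(S|x)$, with
$t_0=\htt_0=1$. If $\beta=0$, then $\hT_x=T_x$. The refractoriness period $T_r$ is the time from first
passage to absorption. Thus $\hT_x=T_x+T_r$, and by the strong Markov property $T_r$ has the law of
$\hT_S$.

We recall how the elastic process is defined (\cite{Feller}; see also \cite{IM} and
\cite[Chapter~II]{BS}). For $\lambda>0$ and bounded continuous $f$, its resolvent
$v(x)=E\int_0^{\hT_x}e^{-\lambda t}f(X(t))\,dt$ satisfies
\begin{equation}
\lambda v-\frac1k\Bigl(\frac{v'}{h}\Bigr)'=f\qquad\text{on }(r_1,S],
\label{eq:res}
\end{equation}
with the boundary conditions
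\begin{equation}
\alpha\,v(S)+\beta\,\frac{v'(S)}{h(S)}=0,\qquad\quad
\lim_{x\downarrow r_1}\frac{v'(x)}{h(x)}=0\ \text{ if $r_1$ is reflecting.}
\label{eq:bc}
\end{equation}
We need only $f=1$. From now on, with $e^{-\infty}=0$,
$$
v(x)=\int_0^\infty e^{-\lambda t}P(\hT_x>t)\,dt,\qquad
\varphi(x)=E\bigl(e^{-\lambda\hT_x}\bigr)=1-\lambda v(x).
$$
Finally, for $\psi\ge0$ we abbreviate
$$
(\G\psi)(x)=\int_x^Sh(z)\,dz\int_{r_1}^zk(u)\,\psi(u)\,du
+\frac\beta\alpha\int_{r_1}^Sk(u)\,\psi(u)\,du.
$$
For fixed $x$ this is the integral of $\psi$ against a positive measure, which is finite because
$K(r_1,S]$ is finite.

\begin{theorem}\label{th:one}
Let (i) or (ii) hold, and let $\alpha>0$. For $r_1<x\le S$ and $\lambda>0$,
\begin{equation}
v(x)=(\G\varphi)(x).
\label{eq:key}
\end{equation}
In particular, $P(\hT_x<+\infty)=1$.
\end{theorem}

\begin{proof}
Equation (\ref{eq:res}) reads $(v'/h)'=-k\varphi$. Since $0\le\varphi\le1$ and $k$ is integrable,
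$v'/h$ has a finite limit at $r_1$. This limit is zero. For a reflecting boundary this is
(\ref{eq:bc}); otherwise $H(r_1,S]=+\infty$ by (\ref{eq:hyp}), and a nonzero limit would make $v$
unbounded, whereas $0\le v\le1/\lambda$. Hence
$$
-v'(z)=h(z)\int_{r_1}^zk(u)\,\varphi(u)\,du,\qquad
v(S)=\frac\beta\alpha\int_{r_1}^Sk(u)\,\varphi(u)\,du,
$$
where the second equality follows from the first and (\ref{eq:bc}). Integrating the first from $x$ to
$S$ gives (\ref{eq:key}). Consequently $E(\hT_x)=\lim_{\lambda\downarrow0}v(x)\le(\G1)(x)<+\infty$.
\end{proof}

\begin{theorem}\label{th:two}
Let (i) or (ii) hold, and let $\alpha>0$. For $r_1<x\le S$ and $n=1,2,\ldots$, the following
equality holds in $[0,+\infty]$, with $0\cdot\infty=0$:
\begin{equation}
\begin{split}
\htt_n(S|x)=n\biggl\{&\int_x^Sh(z)\,dz\int_{r_1}^zk(u)\,\htt_{n-1}(S|u)\,du\\
&+\frac\beta\alpha\int_{r_1}^Sk(u)\,\htt_{n-1}(S|u)\,du\biggr\}.
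\end{split}
\label{eq:fet}
\end{equation}
\end{theorem}

\begin{proof}
Apply $n\,(-d/d\lambda)^{n-1}$ to (\ref{eq:key}):
$$
\int_0^\infty n\,t^{n-1}e^{-\lambda t}P(\hT_x>t)\,dt
=n\,\G\Bigl[u\mapsto E\bigl(\hT_u^{\,n-1}e^{-\lambda\hT_u}\bigr)\Bigr](x).
$$
One may differentiate under the integrals because, for $\lambda\ge\lambda_0>0$, each
$t^je^{-\lambda t}$ is dominated by the bounded integrable function $t^je^{-\lambda_0t}$. Letting
$\lambda\downarrow0$ gives (\ref{eq:fet}) by monotone convergence.
\end{proof}

\begin{theorem}\label{th:three}
Let (i) or (ii) hold, and let $\alpha>0$. Then $P(T_r<+\infty)=1$ and, in $[0,+\infty]$,
\begin{equation}
E(T_r^n)=n\,\frac\beta\alpha\int_{r_1}^Sk(u)\,\htt_{n-1}(S|u)\,du\qquad(n=1,2,\ldots).
\label{eq:ref}
\end{equation}
\end{theorem}

\begin{proof}
Take $x=S$ in Theorems \ref{th:one} and \ref{th:two}.
\end{proof}

This completes the proof of the theorems of \cite{BEGV}. Siegert's recursion \cite{Siegert} for
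$t_n(S|x)$ has not been used; it is recovered as the case $\beta=0$ of (\ref{eq:fet}). Taking $n=1,2$,
we find $\htt_1(S|x)=t_1(S|x)+m$, and the mean and variance of $T_r$ are
\begin{equation}
m:=E(T_r)=\frac\beta\alpha\,K(r_1,S],\qquad
V(T_r)=m^2+2\,\frac\beta\alpha\int_{r_1}^Sk(u)\,t_1(S|u)\,du.
\label{eq:mv}
\end{equation}

The value $+\infty$ has to be allowed, although it is stated in \cite{BEGV}, ahead of the theorems,
that all $t_n(S|x)$ are finite. Take $I=(-\infty,0)$, $A_1(x)=-2/x$, $A_2(x)=2$ and $S=-1$. Then
$h(x)=x^2$ and $k(x)=x^{-2}$, so {\it (i)} holds, and $t_1(S|x)=(x^2-1)/2$. Since $k\,t_1$ is not
integrable at $-\infty$, we have $t_2(S|x)=+\infty$ for $x<S$, and $E(T_r^2)=+\infty$ if $\beta>0$.
The next remark shows that the elastic threshold is never the cause of such a divergence.

\begin{remark}\label{rem:finite}
Let $\alpha>0$ and $n\ge1$. In case (ii), $\tau:=\int_{r_1}^SK(r_1,z]\,h(z)\,dz$ is finite, and
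\begin{equation}
\htt_n(S|x)\le n!\,(m+\tau)^n,\qquad n!\,m^n\le E(T_r^n)\le n!\,m\,(m+\tau)^{n-1}.
\label{eq:bounds}
\end{equation}
In case (i), if $x<S$ and $t_n(S|x)$ is finite, then so are $E(T_r^n)$ and $\htt_n(S|x)$.
\end{remark}

\begin{proof}
In case {\it (ii)}, $\tau$ is finite by the definitions of regular and entrance boundaries. Since
$m\le\G1\le m+\tau$, iterating (\ref{eq:fet}) gives $n!\,m^n\le\htt_n\le n!\,(m+\tau)^n$. The bounds
on $E(T_r^n)$ then follow from (\ref{eq:ref}).

In case {\it (i)}, (\ref{eq:fet}) with $\beta=0$ shows that $k\,t_{n-1}$ is integrable on $(r_1,x]$.
For $u\in[x,S]$ we have $t_{n-1}(S|u)\le t_{n-1}(S|x)$, because a path from $x$ to $S$ passes through
$u$. As $t_j\le1+t_{n-1}$, it follows that $k\,t_j$ is integrable on $(r_1,S]$ for all $j\le n-1$.
Now $\htt_j(S|u)\le2^j\,[\,t_j(S|u)+E(T_r^j)\,]$, so (\ref{eq:ref}) carries finiteness from $E(T_r^j)$
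to $E(T_r^{j+1})$ for $j=0,\ldots,n-1$. The same inequality with $j=n$ bounds $\htt_n(S|x)$.
\end{proof}

The elastic process can also be constructed by killing a reflected one according to its local time
(see \cite{IM} and, for a recent account, \cite{All}). For the reader who prefers that definition, we
include the standard check that it gives the same starting point.

\begin{remark}
Let $\alpha,\beta>0$ and $\kappa=\alpha\,h(S)/\beta$. Let $Y$ be the diffusion reflected at $S$, so that
away from $r_1$ one has $dY=A_1(Y)\,dt+\sqrt{A_2(Y)}\,dW-d\ell$, where $W$ is a Brownian motion and the
local time $\ell$ grows only when $Y=S$. If $\hT_x$ is the first time at which $\kappa\ell$ exceeds an
independent exponential variable of mean one, then $v$ satisfies (\ref{eq:res}) and (\ref{eq:bc})
with $f=1$.
\end{remark}

\begin{proof}
Here $v(x)=E\int_0^\infty M(t)\,dt$ with $M(t)=e^{-\lambda t-\kappa\ell(t)}$. Fix $a\in(r_1,S)$. Let $w$
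solve (\ref{eq:res}) on $[a,S]$ with $f=1$, $w'(S)=-\kappa\,w(S)$ and $w(a)=v(a)$. Such a $w$ exists,
because the homogeneous solution with value $1$ and slope $-\kappa$ at $S$ is decreasing on $[a,S]$, and
so is nonzero at $a$. Apply It\^o's formula to $M(t)\,w(Y(t))$ up to the hitting time $\eta$ of $a$. The
terms in $d\ell$ cancel, and for $x\in[a,S]$
$$
w(x)=E\Bigl[\int_0^\eta M(t)\,dt+M(\eta)\,v(a)\Bigr]=v(x),
$$
by the strong Markov property. As $a$ is arbitrary, this gives (\ref{eq:res}) and the condition at $S$.
The condition at a reflecting $r_1$ is inherited from the process absorbed at $S$, since
$\varphi(x)=E(e^{-\lambda T_x})\,\varphi(S)$.
\end{proof}

%------------------------------------------------------
\section{Application to three neuronal models}
%------------------------------------------------------

In the three models of \cite{BEGV} the lower boundary is a finite level $\nu$, taken to be reflecting
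when it is regular. All three fall under {\it (ii)}. By Remark~\ref{rem:finite} every moment is
finite, and
\begin{equation}
m^2\le V(T_r)\le m^2+2\,m\,\tau.
\label{eq:var}
\end{equation}
By (\ref{eq:mv}), the mean $m$ requires only $K(\nu,S]$. Multiplying $h$ by a constant divides $m$ by
that constant, so we keep the normalizations of \cite{BEGV}. The numerical examples have $\nu=-80$ and
$S=-50$, as in that paper.

\subsection{Wiener model}
Let $A_1(x)=\mu$, $A_2(x)=\sigma^2$ and $h(x)=e^{-2\mu x/\sigma^2}$. Then
$$
K(\nu,S]=\frac{e^{2\mu S/\sigma^2}-e^{2\mu\nu/\sigma^2}}{\mu},
$$
read as $2(S-\nu)/\sigma^2$ if $\mu=0$. For $\mu=-0.5$, $\sigma^2=10$ and $\beta/\alpha=1/9$, we get
$m=\frac29(e^8-e^5)\approx629.45$ and $\tau=20e^3-80\approx321.71$. By (\ref{eq:var}), $V(T_r)$ lies
between $3.96\cdot10^5$ and $8.02\cdot10^5$. Table~2 of \cite{BEGV} gives $7.68\cdot10^5$.

\subsection{Ornstein-Uhlenbeck model}
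Let $A_1(x)=-(x-\varrho)/\vartheta$ with $\vartheta>0$, $A_2(x)=\sigma^2$ and
$h(x)=e^{(x^2-2\varrho x)/(\vartheta\sigma^2)}$. Then
$$
K(\nu,S]=\frac{\sqrt{\pi\vartheta}}{\sigma}\;e^{\varrho^2/(\vartheta\sigma^2)}
\Bigl[\operatorname{erf}\Bigl(\frac{S-\varrho}{\sigma\sqrt\vartheta}\Bigr)
-\operatorname{erf}\Bigl(\frac{\nu-\varrho}{\sigma\sqrt\vartheta}\Bigr)\Bigr].
$$
For $\vartheta=5$, $\varrho=-70$, $\sigma^2=100$ and $\beta=\alpha$, this gives
$m\approx9.056\cdot10^3$, in agreement with Table~3 of \cite{BEGV}.

\subsection{Feller model}
Let $A_1(x)=-(x-\varrho)/\vartheta$ and $A_2(x)=2\xi(x-\nu)$, with $\varrho>\nu$ and $\vartheta,\xi>0$.
Put $b=(\varrho-\nu)/(\vartheta\xi)$ and $h(x)=e^{x/(\vartheta\xi)}(x-\nu)^{-b}$. The boundary $\nu$ is
regular for $b<1$ and entrance for $b\ge1$. In both cases
$$
K(\nu,S]=\frac{(\vartheta\xi)^b}{\xi}\;e^{-\nu/(\vartheta\xi)}\;
\gamma\Bigl(b,\frac{S-\nu}{\vartheta\xi}\Bigr),
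$$
where $\gamma$ is the lower incomplete gamma function. For $\vartheta=5$, $\varrho=-70$, $\xi=2$ and
$\beta=\alpha$, this gives $m=5(e^8-e^5)\approx1.416\cdot10^4$, in agreement with Table~5 of
\cite{BEGV}.

\medskip
Finally, in all three models (\ref{eq:bounds}) shows that for $\beta>0$ the $n$-th moment of $T_r/m$
lies between $n!$ and $n!\,(1+\tau/m)^{n-1}$. Each moment therefore approaches that of an exponential
law as $\tau/m\to0$.

\end{document}
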